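\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[mathscr]{euscript}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\title{Private Linear Transformation:\\ The Cost of Composing Individual Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how individual privacy composes in single-server Private Linear Transformation (PLT). A server holds $K=nD$ messages, where $n\geq 2$ is an integer. A demand consists of $L$ linear combinations of $D$ messages, with a Maximum Distance Separable coefficient matrix. It is known that downloading $Ln$ symbols suffices to serve one demand while hiding, for each message, whether it is used. We consider a user with $T$ simultaneous demands whose supports overlap, where the server knows the sizes of the overlaps and each demand must be individually private with no leakage. We show that the costs do not add. Over a sufficiently large field, and for $D\geq L^2T^{T/2}$, the optimal download for the worst overlaps is $L(n+\sqrt{n}\,T^{T/4})$, up to a factor $2^{O(T)}$. Thus, for fixed $n$ and $L$, the download is bounded independently of the size of the dataset, but the best such bound is superexponential in $T$. We also consider hiding, for each message, the whole set of demands that use it. For fixed $n$, $L$ and $T\geq 2$, the worst-case download over a sufficiently large field is then $\sqrt{K}$, up to a polylogarithmic factor. Both converse bounds apply to nonlinear protocols.
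\end{abstract}

\section{Introduction}

We study how \emph{Private Linear Transformation with Individual Privacy (IPLT)} behaves when it is used more than once. In IPLT, introduced by Esmati, Heidarzadeh and Sprintson~\cite{EHS}, a user needs $L$ linear combinations of $D$ of the $K$ messages held by a server. After seeing the query, the server must still assign probability $D/K$ to the event that any given message is among these $D$. When $D$ divides $K$, an optimal protocol hides the support as one block of a random partition, and downloads $LK/D$ symbols.

The motivation in~\cite{EHS} is dimensionality reduction, where the messages are the attributes of a dataset and the user projects a selected set of them. Such a user often has several selections, for instance when comparing models or training an ensemble. The selections overlap, and the sizes of the overlaps may be dictated by a public design. Each selection, viewed alone, is a uniformly random $D$-subset, and can be protected by the partition protocol. However, three such queries together can reveal all three supports (see Example~\ref{ex:leak}).

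Individual privacy goes back to~\cite{HKRS} for retrieval and to~\cite{HS} for a single linear combination. The capacity bounds of~\cite{EHS} were developed further in~\cite{HES}, and multiple servers were considered in~\cite{EH}. All of these works protect one support set. Correlated requests have been studied in ON-OFF privacy~\cite{NYE}, and public restrictions on the demand in~\cite{IH}, but there a protected request is hidden in full. To our knowledge, the following questions have not been considered: (i) can $T$ overlapping demands be made individually private at about $T$ times the cost of one? (ii) if not, is the cost at least bounded as the dataset grows with $K/D$ fixed? (iii) what does it cost to hide, for each message, the whole set of demands that use it? The earlier results place these costs only between $LK/D$ and $K$.

\subsection{Main Contributions}

We answer these questions for the worst-case overlaps, for exact privacy, and for a user who has all $T$ demands at once. The achievability results need a sufficiently large field.

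Suppose that $K=nD$ for an integer $n\geq2$, and that $D\geq L^2T^{T/2}$. We show that the optimal download is $L(n+\sqrt n\,T^{T/4})$ up to a factor $2^{O(T)}$. Hence the answer to (i) is no, and the answer to (ii) is yes. For $L=1$ we determine the cost to the same precision for every $D$. For (iii), with $K\geq 2D$ and with $L$ and $T\geq 2$ fixed, the cost is $K/D+\sqrt K$ up to a polylogarithmic factor.

The exponent $T/4$ has two sources. First, the $T$ privacy constraints can force every message to lie in the intersection of two supports with posterior probability as small as roughly $T^{-T/2}$. We derive this from the ill-conditioned matrices of Alon and V\~u~\cite{AV}. Second, spreading an intersection so thinly costs the \emph{square root} of the reciprocal of this probability. We prove that this cost is necessary by taking the componentwise square of the downloaded code. We attain it by a scheme called the \emph{Mask-and-Code protocol}, which places the rare messages at the crossing points of larger sets.

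\section{Problem Setup}

Bold symbols denote random variables, $[K]\triangleq\{1,\dots,K\}$, and logarithms are to base $2$. All constants hidden in $O(\cdot)$ are absolute.

Let $\F_p$ be a finite field of order $p$, let $\F_q$ be an extension of it, and let $\theta\triangleq\log q$. The server stores $\mathbf X=[\mathbf X_1,\dots,\mathbf X_K]^{\mathsf T}$, which is uniform over $\F_q^K$. Let $L\leq D\leq K$. A matrix with $L$ rows is \emph{Maximum Distance Separable (MDS)} if any $L$ of its columns are linearly independent. Let $\mathscr V$ be the set of $L\times D$ MDS matrices over $\F_p$. We assume that $\mathscr V$ is nonempty.

A \emph{pattern} is a vector $x\in\{0,1\}^T$. A \emph{labeling} $f$ of a finite set assigns a pattern to each element, and its \emph{$t$th support} is $S_t(f)\triangleq\{i:f(i)_t=1\}$. The \emph{profile} of $f$ is the vector $c=(c_x)$, where $c_x$ is the number of elements with pattern $x$. We write
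\[
|c|\triangleq\sum_x c_x,\qquad w_t(c)\triangleq\sum_{x:\,x_t=1}c_x .
\]
A \emph{$(K,D)$-profile} is a profile with $|c|=K$ and $w_t(c)=D$ for all $t\in[T]$. It records the sizes of all overlaps among $T$ sets of size $D$, and nothing else.

Fix a $(K,D)$-profile $c$, known to the server. Let $\mathbf f$ be uniform among the labelings of $[K]$ with profile $c$, and let $\mathbf W_t\triangleq S_t(\mathbf f)$. Let $\mathbf V_1,\dots,\mathbf V_T$ be uniform over $\mathscr V$. The variables $\mathbf X,\mathbf f,\mathbf V_1,\dots,\mathbf V_T$ are independent. The user's \emph{demands} are $\mathbf Z_t\triangleq\mathbf V_t\mathbf X_{\mathbf W_t}$ for $t\in[T]$. Each demand, taken alone, is distributed as in~\cite{EHS}.

The user sends a discrete query $\mathbf Q$, generated from $(\mathbf f,\mathbf V_1,\dots,\mathbf V_T)$ and private randomness. The server returns an answer $\mathbf A$ that is a function of $(\mathbf Q,\mathbf X)$. We require \emph{recoverability},
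\[
H(\mathbf Z_1,\dots,\mathbf Z_T\mid\mathbf A,\mathbf Q,\mathbf f,\mathbf V_1,\dots,\mathbf V_T)=0,
\]
and one of the following conditions, for every query value $Q$ of positive probability.
\begin{itemize}
\item \emph{Individual privacy:} $\Pr(i\in\mathbf W_t\mid\mathbf Q=Q)=D/K$ for all $i\in[K]$ and $t\in[T]$.
\item \emph{Pattern privacy:} $\Pr(\mathbf f(i)=x\mid\mathbf Q=Q)=c_x/K$ for all $i\in[K]$ and $x\in\{0,1\}^T$.
\end{itemize}
The second condition implies the first. For $T=1$ both are the condition of~\cite{EHS}.

The \emph{cost} of a protocol is $H(\mathbf A)/\theta$. For each $(K,D)$-profile, take the infimum of the cost over all individually private protocols. We denote by $\Gamma$ the maximum of this quantity over all $(K,D)$-profiles, and define $\Gamma^*$ in the same way for pattern privacy. For $T=1$, the capacity of IPLT is $L/\Gamma$. Our goal is to determine how $\Gamma$ and $\Gamma^*$ grow.

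\section{A Necessary Condition for Composed IPLT Protocols}

Every protocol, linear or not, determines a linear code for each query. Given $Q$, the answer is a fixed function of $X$. Let $\mathcal C_Q$ be the set of row vectors $u\in\F_p^K$ for which this function determines $uX$. It is a subspace of $\F_p^K$.

Let $\bm{\mathcal D}_t\subseteq\F_p^K$ be the row space of $\mathbf V_t$, placed on the coordinates in $\mathbf W_t$ and extended by zeros. For two codes of the same length, $\mathcal C\star\mathcal C'$ denotes the span of the componentwise products of their codewords.

\begin{lemma}\label{lem:nec}
The cost of an individually private protocol is at least $\E[\dim\mathcal C_{\mathbf Q}]$, and $\dim\mathcal C_Q\geq LK/D$ for every $Q$. Moreover, if $T\geq2$ and $\Pr(i\in\mathbf W_1\cap\mathbf W_2\mid\mathbf Q=Q)\leq\beta$ for all $i\in[K]$, then
\begin{equation}\label{eq:square}
\beta\,(\dim\mathcal C_Q)^2\geq\E[\dim(\bm{\mathcal D}_1\star\bm{\mathcal D}_2)\mid\mathbf Q=Q].
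\end{equation}
\end{lemma}

\begin{proof}
The vector $\mathbf X$ is independent of $(\mathbf Q,\mathbf f,\mathbf V_1,\dots,\mathbf V_T)$, and a basis of $\mathcal C_Q$ remains linearly independent over $\F_q$. Hence $H(\mathbf A\mid\mathbf Q=Q)\geq\theta\dim\mathcal C_Q$, which gives the first claim. By recoverability, $\bm{\mathcal D}_t\subseteq\mathcal C_{\mathbf Q}$ with probability one.

Any code $\mathcal E$ has an information set, that is, a set $I$ of $\dim\mathcal E$ coordinates on which its projection is injective. A subcode that vanishes outside a set $S$ projects injectively on $I\cap S$, so its dimension is at most $|I\cap S|$.

For $\mathcal E=\mathcal C_Q$ this gives $L\leq|I\cap\mathbf W_1|$. Taking the expectation given $\mathbf Q=Q$ yields $L\leq(D/K)\dim\mathcal C_Q$.

For $\mathcal E=\mathcal C_Q\star\mathcal C_Q$ we have $|I|\leq(\dim\mathcal C_Q)^2$, and the subcode $\bm{\mathcal D}_1\star\bm{\mathcal D}_2$ vanishes outside $\mathbf W_1\cap\mathbf W_2$. The conditional expectation of $|I\cap\mathbf W_1\cap\mathbf W_2|$ is at most $\beta|I|$, which yields~\eqref{eq:square}.
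\end{proof}

Componentwise products are used in a similar way to show that the minranks of a graph and of its complement have product at least the number of vertices (see, e.g.,~\cite{LS}).

\section{Main Results}

Let $p_0\triangleq TKL\binom KL$. In both theorems, the lower bound holds whenever $\mathscr V$ is nonempty, and the upper bound holds for $p\geq p_0$.

\begin{theorem}\label{thm:ind}
There is an absolute constant $\kappa>1$ such that, for all $T\geq1$, all $L\leq D$, and $K=nD$ with $n\geq2$ an integer,
\[
\kappa^{-T}L\Bigl(n+\sqrt{n\min\{D/L^2,\,T^{T/2}\}}\Bigr)\;\leq\;\Gamma\;\leq\;\kappa^{T}L\Bigl(n+\sqrt{n\min\{D,\,T^{T/2}\}}\Bigr),
\]
where the upper bound assumes $p\geq p_0$. The bounds agree up to a factor $\kappa^{2T}$ when $L=1$ or $D\geq L^2T^{T/2}$.
\end{theorem}

\begin{theorem}\label{thm:pat}
For all $T\geq2$, $L\leq D$ and $K\geq2D$,
\[
\max\Bigl\{\frac{LK}{D},\,\sqrt K\Bigr\}\;\leq\;\Gamma^*\;\leq\;30\,T^34^T L\Bigl(\frac KD+\sqrt K\Bigr)\log^3(2D),
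\]
where the upper bound assumes $p\geq p_0$.
\end{theorem}

For the converse, we construct a profile for which individual privacy forces a very small $\beta$ in Lemma~\ref{lem:nec} (see Section~\ref{sec:conv}). For achievability, we first obtain pattern privacy at a square-root cost. We then split an arbitrary profile into copies of a few profiles of bounded size, and apply this construction to all copies in step (see Section~\ref{sec:ach}).

\begin{remark}
Let $L=1$, $K=2D$ and $p\geq p_0$, so that one demand costs two symbols. Fix $\gamma>0$ and let $T=\lfloor\gamma\log K/\log\log K\rfloor$. Then $\kappa^T=K^{o(1)}$ as $K\to\infty$, and Theorem~\ref{thm:ind} gives
\[
\Gamma=K^{\min\{\gamma/4,\,1/2\}+o(1)}.
\]
Thus a sublogarithmic number of demands can force a polynomial download. For $\gamma\geq2$, individual privacy and pattern privacy have the same worst-case cost up to a factor $K^{o(1)}$.
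\end{remark}

\begin{remark}
The converse also covers a user who sends $T$ separate queries that do not depend on the answers, since these queries together form one query. Our scheme needs all supports in advance. We do not determine the cost when the supports arrive one at a time, nor the best value of $\kappa$.
\end{remark}

\begin{remark}
The superexponential growth depends on privacy being exact. Suppose that the posteriors in the individual privacy condition may deviate from $D/K$ by $\epsilon D/K$, where $0<\epsilon\leq1$. The Steinitz lemma~\cite{GS} states that vectors of norm at most $1$ in a $T$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $T$. Apply it to the $K$ vectors $f(i)-(D/K,\dots,D/K)$ in the maximum norm. Every cyclically consecutive sum then has norm at most $2T$. Hence a uniform choice among $w=\lceil 2TK/(\epsilon D)\rceil$ consecutive cyclic shifts of this labeling meets the tolerance. The indicators of their supports span a code of dimension at most $Tw$. For $p\geq p_0$, the protocol of Section~\ref{sec:ach} then costs $O(T^3LK/(\epsilon D))$.
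\end{remark}

\section{Proof of Converse}\label{sec:conv}

For an invertible real matrix $M$, let $\chi(M)$ be the largest absolute value of an entry of $M^{-1}$. Building on a construction of H{\aa}stad~\cite{Has}, Alon and V\~u~\cite{AV} proved that for every $m$ there is an invertible $m\times m$ matrix $M$ with entries $\pm1$ such that
\begin{equation}\label{eq:AV}
\chi(M)\geq m^{m/2}\,2^{-(2+o(1))m}.
\end{equation}
Hansen, Ibsen-Jensen, Podolskii and Tsigaridas~\cite{HIPT} used these matrices, with changes of sign, to force tiny probabilities in optimal strategies of matrix games. The next lemma applies that idea to the server's posterior, at the price of about one demand per row of $M$.

\begin{lemma}\label{lem:rigid}
Let $M$ be an invertible $m\times m$ matrix with entries $\pm1$, where $m\geq2$. Suppose that $T\geq m+4$, $D\geq L^2(m+1)m^{m/2}$ and $K\geq2D$. Then there is a $(K,D)$-profile with $|\mathbf W_1\cap\mathbf W_2|\geq L^2$ for which every individually private protocol satisfies
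\[
\Pr(i\in\mathbf W_1\cap\mathbf W_2\mid\mathbf Q=Q)\leq\frac{D}{K\chi(M)}\qquad\text{for all $i$ and $Q$.}
\]
\end{lemma}

\begin{proof}
Permute the rows and columns of $M$ so that the $(1,1)$ entry of $M^{-1}$ has absolute value $\chi(M)$. Negating a column of $M$ negates the corresponding row of $M^{-1}$. We may therefore assume that the first column $z$ of $M^{-1}$ is nonnegative, with $z_1=\chi(M)$.

Let $a\triangleq L^2|\det M|$. By Cramer's rule and Hadamard's inequality, $a,az_1,\dots,az_m$ are integers, each at most $L^2m^{m/2}$. Choose disjoint sets $Y_0,\dots,Y_m\subseteq[K]$ with $|Y_0|=a$ and $|Y_j|=az_j$ for $j\in[m]$. Their union $Y$ has at most $D$ elements. For $k\in[m]$, let $P_k^+$ and $P_k^-$ be the unions of the sets $Y_j$, $j\in[m]$, with $M_{kj}=1$ and $M_{kj}=-1$, respectively. Since $Mz=(1,0,\dots,0)^{\mathsf T}$,
\[
|P_1^+|=|P_1^-|+|Y_0|,\qquad |P_k^+|=|P_k^-|=\tfrac12|Y\setminus Y_0|\quad(2\leq k\leq m).
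\]
At least $D$ indices lie outside $Y$. Among them choose sets $F$ and $F'$, not necessarily disjoint, with $|F|=D-|P_2^+|$ and $|F'|=D-|P_1^+|$.

Let $S_1,S_2$ be any two $D$-sets with $S_1\cap S_2=Y_0$. Let $S_3,\dots,S_{m+4}$ be the $D$-sets
\[
P_1^+\cup F',\qquad P_1^-\cup Y_0\cup F',\qquad P_2^-\cup F,\qquad P_k^+\cup F\quad(2\leq k\leq m),
\]
and let $S_t=S_1$ for $t>m+4$. We take the profile of these sets. The user's supports can then be written as $\mathbf W_t=\bm\sigma(S_t)$ for a uniform permutation $\bm\sigma$ of $[K]$. In particular, $|\mathbf W_1\cap\mathbf W_2|=a\geq L^2$.

Fix $i$ and $Q$, and define a probability measure $\rho$ on $[K]$ by $\rho(S)\triangleq\Pr(\bm\sigma^{-1}(i)\in S\mid\mathbf Q=Q)$. Individual privacy says that $\rho(S_t)=D/K$ for all $t$. Comparing the two sets built from $F'$ gives
\[
\rho(P_1^+)-\rho(P_1^-)=\rho(Y_0).
\]
Comparing the sets built from $F$ gives $\rho(P_k^+)=\rho(P_2^-)$ for all $k\geq2$. The case $k=2$ shows that this common value is $\frac12\rho(Y\setminus Y_0)$. Hence $\rho(P_k^+)=\rho(P_k^-)$ for all $k\geq2$. In matrix form,
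\[
M\,(\rho(Y_1),\dots,\rho(Y_m))^{\mathsf T}=(\rho(Y_0),0,\dots,0)^{\mathsf T},
\]
so $\rho(Y_1)=\chi(M)\rho(Y_0)$. The set $Y_1$ lies in $P_2^+$ or in $P_2^-$, so $\rho(Y_1)\leq D/K$. Since $\rho(Y_0)=\Pr(i\in\mathbf W_1\cap\mathbf W_2\mid\mathbf Q=Q)$, the lemma follows.
\end{proof}

The next lemma supplies the factor $L$ in Theorem~\ref{thm:ind}.

\begin{lemma}\label{lem:prod}
If $|\mathbf W_1\cap\mathbf W_2|\geq L^2$ and $D\geq5L^2$, then $\E[\dim(\bm{\mathcal D}_1\star\bm{\mathcal D}_2)]\geq L^2/2$.
\end{lemma}

\begin{proof}
Condition on $\mathbf f$ and on the multisets of columns of $\mathbf V_1$ and $\mathbf V_2$. Since $\mathscr V$ is closed under column permutations, the two column orders are uniform and independent. For $i\in\mathbf W_1\cap\mathbf W_2$, let $u_i$ and $v_i$ be the columns of $\mathbf V_1$ and $\mathbf V_2$ that multiply $\mathbf X_i$. The dimension of $\bm{\mathcal D}_1\star\bm{\mathcal D}_2$ equals the dimension of the span of the $L\times L$ matrices $u_iv_i^{\mathsf T}$.

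Expose $L^2$ of the pairs $(u_i,v_i)$, one at a time. Before each step, fewer than $L^2$ pairs have been exposed, so there is a nonzero matrix $\Phi$ with $u_i^{\mathsf T}\Phi v_i=0$ for all of them. Let $(u,v)$ be the next pair. A proper subspace of $\F_p^L$ contains at most $L-1$ columns of an MDS matrix. Hence $u^{\mathsf T}\Phi=0$ with probability at most $(L-1)/(D-L^2)$. Given any $u$ with $u^{\mathsf T}\Phi\neq0$, the same bound holds for the event $u^{\mathsf T}\Phi v=0$. Each step therefore enlarges the span with probability at least $1-2(L-1)/(D-L^2)\geq1/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ind}]
Let $\xi\triangleq\min\{D/L^2,T^{T/2}\}$. Lemma~\ref{lem:nec} gives $\Gamma\geq Ln$. This suffices if $T\leq5$ or $D<6L^2$, because then $\xi=O(1)$.

Otherwise, let $m$ be the largest integer in $[2,T-4]$ with $L^2(m+1)m^{m/2}\leq D$. Either $m=T-4$ or $(m+2)(m+1)^{(m+1)/2}>D/L^2$. In both cases $m^{m/2}\geq2^{-O(T)}\xi$. By~\eqref{eq:AV}, we can choose $M$ with $\chi(M)\geq2^{-O(T)}\xi$.

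Take the profile of Lemma~\ref{lem:rigid}, and let $\delta_Q$ be the right-hand side of~\eqref{eq:square}. Since $\delta_Q\leq L^2$, Lemmas~\ref{lem:nec} and~\ref{lem:rigid} give
\[
\dim\mathcal C_Q\geq\sqrt{n\chi(M)\delta_Q}\geq\sqrt{n\chi(M)}\,\frac{\delta_Q}{L}.
\]
Averaging over $Q$ and applying Lemma~\ref{lem:prod}, we obtain $\Gamma\geq\frac L2\sqrt{n\chi(M)}\geq2^{-O(T)}L\sqrt{n\xi}$. Together with $\Gamma\geq Ln$, this proves the bound.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pat}]
Take a profile with $|\mathbf W_1\cap\mathbf W_2|=1$. Pattern privacy allows $\beta=1/K$ in Lemma~\ref{lem:nec}. An MDS matrix has no zero column, so $\dim(\bm{\mathcal D}_1\star\bm{\mathcal D}_2)=1$. Thus $\dim\mathcal C_Q\geq\max\{LK/D,\sqrt K\}$ for every $Q$.
\end{proof}

\section{Achievability Scheme}\label{sec:ach}

This section describes the Mask-and-Code protocol, and then constructs the masks that it uses. We write $N\triangleq2^T$.

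We say that a code \emph{realizes} a set $S$ if some codeword has support exactly $S$. If a code realizes several disjoint sets, then it realizes their union. A \emph{mask of rank $r$} for a profile $c$ consists of a fixed code $\mathcal U$ over $\F_p$, of length $|c|$ and dimension at most $r$, and a random labeling $\mathbf g$ of its coordinates. With probability one, $\mathbf g$ must have profile $c$, and $\mathcal U$ must realize $S_1(\mathbf g),\dots,S_T(\mathbf g)$. The mask is
\begin{itemize}
\item \emph{balanced} if $\Pr(i\in S_t(\mathbf g))=w_t(c)/|c|$ for all $i$ and $t$;
\item \emph{uniform} if $\Pr(\mathbf g(i)=x)=c_x/|c|$ for all $i$ and $x$.
\end{itemize}
A uniform mask is balanced.

\subsection{The Mask-and-Code Protocol}

Let $K\geq 2$ and $p\geq p_0$, and let $(\mathcal U,\mathbf g)$ be a mask of rank $r$ for the $(K,D)$-profile $c$. As in the interference alignment step of~\cite{EHS}, the server will apply several column scalings of one MDS matrix.

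Consider the following experiment. Draw independently $\mathbf g$, a uniform permutation $\bm\pi$ of $[K]$, and uniform $L\times K$ MDS matrices $\mathbf C_1,\dots,\mathbf C_T$. Let $\mathbf f'\triangleq\mathbf g\circ\bm\pi^{-1}$. Let $\mathbf u_t$ be a codeword of the permuted code $\bm\pi(\mathcal U)$ with support $S_t(\mathbf f')$, chosen as a function of $(\mathbf g,\bm\pi)$. Let $\mathbf V_t'\in\mathscr V$ consist of the nonzero columns of $\mathbf C_t\diag(\mathbf u_t)$. Denote by $\mu'$ the law of the outcome $(\mathbf f',\mathbf V_1',\dots,\mathbf V_T')$, and by $\mu$ the law of $(\mathbf f,\mathbf V_1,\dots,\mathbf V_T)$.

These laws can differ, because MDS matrices need not all have the same number of MDS extensions. Let $\eta$ be the fraction of $L\times K$ matrices that are MDS. Each $L\times L$ minor of a uniform matrix vanishes with probability at most $L/p$, so
\begin{equation}\label{eq:eta}
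1-\eta^T\leq TL\binom KL\Big/p\leq\frac1K .
\end{equation}
The labeling $\mathbf f'$ has the same law as $\mathbf f$. Given $(\mathbf g,\bm\pi)$, the matrices $\mathbf V_t'$ are independent, and each takes any given value with probability at most $p^{L(K-D)}/(\eta p^{LK})\leq1/(\eta|\mathscr V|)$. Hence $\eta^T\mu'\leq\mu$ pointwise.

\medskip
\textbf{Step 1:} Let $\omega=(f,V_1,\dots,V_T)$ describe the user's demands. With probability $\eta^T\mu'(\omega)/\mu(\omega)$, the user samples the experiment conditioned on the outcome $\omega$, and sends $(\pi,C_1,\dots,C_T)$. Otherwise, the user sends a special symbol $\bot$.

\medskip
\textbf{Step 2:} On receiving $\bot$, the server returns $X$. Otherwise, it returns $C_t\diag(u)X$ for every $t\in[T]$ and every $u$ in a fixed basis of $\pi(\mathcal U)$.

\medskip
\textbf{Step 3:} If $X$ was returned, the user computes the demands directly. Otherwise, the user expands $u_t$ in the basis and obtains $C_t\diag(u_t)X=V_tX_{W_t}$ for each $t$.

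\begin{lemma}\label{lem:prot}
The Mask-and-Code protocol has cost at most $TLr+2$. It is individually private if the mask is balanced, and pattern private if the mask is uniform.
\end{lemma}

\begin{proof}
The event $\mathbf Q\neq\bot$ has probability $\eta^T$. Conditioned on it, the demands and the query have the joint law given by the experiment, in which $\mathbf g$ is independent of the query. The posterior law of $\mathbf f(i)$ is then the law of $\mathbf g(\pi^{-1}(i))$, as required.

Since $\mathbf f'$ and $\mathbf f$ have the same law, $\Pr(\mathbf Q=\bot,\mathbf f=f)=(1-\eta^T)\Pr(\mathbf f=f)$. Thus $\bot$ leaves the law of $\mathbf f$ unchanged.

Finally, conditioning on whether $\mathbf Q=\bot$ gives $H(\mathbf A)\leq1+TLr\theta+(1-\eta^T)K\theta$. The cost bound follows from~\eqref{eq:eta} and $\theta\geq1$.
\end{proof}

\subsection{Construction of Uniform Masks}

We begin with profiles whose size is a power of two. We identify the coordinates with a binary vector space, and randomize a labeling by translating it. The cosets of a large subspace are all realized by a code of small dimension. The difficulty is that the numbers $c_x$ need not be multiples of the size of that subspace. We handle the remainders by placing them where several large cosets cross.

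\begin{lemma}\label{lem:star}
Let $G=\F_2^k$, let $s\triangleq2^k\leq p$, let $d\geq1$ be real, and let $\lambda\geq\log(2d)$. There is a code $\mathcal U\subseteq\F_p^G$ with
\[
\dim\mathcal U\leq12\,T^2N^2\lambda^2\,(\sqrt s+s/d)
\]
and the following property. For every profile $c$ with $|c|=s$ and $\min_tw_t(c)\geq d$, there is a labeling $g$ of $G$ with profile $c$ such that $\mathcal U$ realizes every translate of every $S_t(g)$.
\end{lemma}

\begin{proof}
Let $h^*\triangleq\min\{\sqrt s,d\}/(2TN^2\lambda)$. If $h^*<1$, take $\mathcal U=\F_p^G$, whose dimension is less than $s/h^*$. Otherwise, let $h=2^\ell$ be the largest power of two not exceeding $h^*$, and let $b\triangleq Nh^2$. Then
\begin{equation}\label{eq:room}
\ell\leq\lambda,\qquad N\lambda b\leq s/N,\qquad 2TN\lambda h\leq d/N .
\end{equation}

\emph{The code.} Fix subspaces $J\subseteq B\subseteq G$ with $|J|=h$ and $|B|=b$. For each $0\leq j<\ell$, fix a subspace $E_j\subseteq B$ of size $2^j$. Choose subspaces $R_{j,1},\dots,R_{j,T}$ of $B$, each of size $h$ and containing $E_j$, any two of which meet exactly in $E_j$.

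These subspaces can be found greedily. To build $R_{j,t}$, start from $R=E_j$. While $|R|<h$, adjoin a vector of $B$ that lies neither in $R$ nor in any $R+R_{j,t'}$ with $t'<t$. Fewer than $Th^2\leq b$ vectors are excluded, and such a step changes none of the intersections $R\cap R_{j,t'}$.

Since $p\geq s$, there is a map $\phi_j:G\to\F_p$ whose nonempty level sets are the cosets of $E_j$. Let $\mathcal U$ be spanned by the indicators of the cosets of $J$, together with all the functions
\[
1_{a+R_{j,t}}\quad\text{and}\quad\phi_j\cdot1_{a+R_{j,t}}\qquad(a\in G,\ 0\leq j<\ell,\ t\in[T]).
\]
Then $\dim\mathcal U\leq(1+2T\ell)s/h\leq6T\lambda s/h^*$, which is within the stated bound.

\emph{Stars.} The \emph{star of level $j$ at $a\in G$} is the partition of $a+B$ into the \emph{center} $a+E_j$, the $T$ \emph{rays} $(a+R_{j,t})\setminus(a+E_j)$, and the remaining \emph{background}. The function $\psi\triangleq\phi_j-\phi_j(a)$ vanishes exactly on the center. Therefore:
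\begin{itemize}
\item the union of the $t$th ray and the center is the support of $1_{a+R_{j,t}}$;
\item the $t$th ray alone is the support of $\psi\cdot1_{a+R_{j,t}}$;
\item the background is the support of $\psi\cdot\bigl(1_{a+B}-\sum_t1_{a+R_{j,t}}\bigr)$.
\end{itemize}
All these functions lie in $\mathcal U$, since $a+B$ is a union of cosets of $R_{j,1}$. It follows that $\mathcal U$ realizes every union of parts of a star that includes at least one ray.

\emph{The labeling.} Choose a pattern $y_0$ with $c_{y_0}\geq s/N$. For each $t\in[T]$, choose a pattern $y_t$ whose $t$th entry is $1$ and for which $c_{y_t}\geq d/N$. These patterns need not be distinct.

Let $e_x\triangleq c_x\bmod h$. For every pattern $x$ and every term $2^j$ of the binary expansion of $e_x$, create a star of level $j$. Label its center by $x$, its $t$th ray by $y_t$, and its background by $y_0$. The number $m$ of stars is at most $N\lambda$, so by~\eqref{eq:room} they can be placed on distinct cosets of $B$.

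No pattern $x$ has been used more than $c_x$ times. Indeed, $y_0$ has been used at most $mb\leq s/N$ times. A pattern $y_t\neq y_0$ has been used at most $h+Tmh\leq d/N$ times. Any other pattern $x$ has been used $e_x$ times.

The centers have total size $e\triangleq\sum_xe_x\equiv s\equiv0\pmod h$. For each $t$, the $t$th rays have total size $mh-e$, and the backgrounds have total size $mb-e-T(mh-e)$. All these totals are multiples of $h$. Hence the number of uses of each pattern $x$ is congruent to $e_x$, and so to $c_x$, modulo $h$. The unlabeled part of $G$ is a union of cosets of $J$. We can therefore complete the labeling to one with profile $c$ by giving each of these cosets a single label.

The set $S_t(g)$ meets each star in a union of parts that includes the $t$th ray. The rest of $S_t(g)$ is a union of cosets of $J$. Every translate of $S_t(g)$ has the same form, and so is realized by $\mathcal U$.
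\end{proof}

\begin{lemma}\label{lem:unif}
Let $c$ be a profile with $|c|=s\leq p$ and $w_t(c)=d\geq1$ for all $t$. Then $c$ has a uniform mask of rank
\[
28\,T^2N^2\,(\sqrt s+s/d)\log^3(2d).
\]
\end{lemma}

\begin{proof}
Let $\lambda\triangleq\log(2d)$. Split the coordinates into blocks whose sizes $s_1,s_2,\dots$ are distinct powers of two. We distribute the patterns among the blocks by the standard method of unbiased matrix rounding.

The matrix with entries $c_xs_k/s$ has integer row sums $c_x$ and integer column sums $s_k$. Consider all real matrices with these sums in which every entry lies between the floor and the ceiling of $c_xs_k/s$. They form a transportation polytope with integer bounds, whose vertices are integral. Hence there are random profiles $\mathbf c^{(k)}$ such that
\[
\sum_k\mathbf c^{(k)}=c,\qquad|\mathbf c^{(k)}|=s_k,\qquad\E[\mathbf c^{(k)}_x]=\frac{c_xs_k}{s},\qquad\Bigl|\mathbf c^{(k)}_x-\frac{c_xs_k}{s}\Bigr|<1 .
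\]

Call block $k$ \emph{large} if $s_k\geq2Ns/d$. There are at most $\lambda$ large blocks. For each of them,
\[
w_t(\mathbf c^{(k)})\geq\frac{ds_k}{s}-N\geq d_k\triangleq\frac{ds_k}{2s}\geq1 .
\]
On a large block, use the code and the labeling of Lemma~\ref{lem:star} with parameters $s_k,d_k,\lambda$. The code does not depend on the value of $\mathbf c^{(k)}$, and its dimension is at most $12T^2N^2\lambda^2(\sqrt s+2s/d)$. On every other block, use the full space and any labeling with profile $\mathbf c^{(k)}$. These other blocks have total size less than $4Ns/d$.

Let $\mathcal U$ be the direct sum of the codes of the blocks. Its dimension is within the stated bound. Finally, view each block as a binary vector space, and translate its labeling by a uniformly random vector. Any coordinate of block $k$ then has label $x$ with probability $\E[\mathbf c_x^{(k)}]/s_k=c_x/s$.
\end{proof}

Since $p_0\geq K$, Lemma~\ref{lem:unif} applies with $s=K$ and $d=D$. Together with Lemma~\ref{lem:prot}, it proves the upper bound in Theorem~\ref{thm:pat}. If $K=nD$ and $D\leq T^{T/2}$, then $\log^3(2D)=2^{O(T)}$, and the resulting cost is at most $2^{O(T)}L(n+\sqrt{nD})$. This proves the upper bound in Theorem~\ref{thm:ind} for such $D$.

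\subsection{Construction of Balanced Masks}

For larger $D$ we split the profile into pieces of bounded size. The determinant argument below is the classical one for decomposing regular hypergraphs (see~\cite{AB,AV}). We also need the number of distinct pieces to be small.

\begin{lemma}\label{lem:bal}
If $K=nD\leq p$ with $n$ an integer, then every $(K,D)$-profile has a balanced mask of rank $2^{O(T)}(n+\sqrt n\,T^{T/4})$.
\end{lemma}

\begin{proof}
Let $c$ be such a profile, and let $\Delta\triangleq(T+1)^{(T+1)/2}$. The vector $c/K$ lies in the polytope
\[
\Bigl\{\nu\in\mathbb R_{\geq0}^N:\ \sum_x\nu_x=1,\quad\sum_{x:\,x_t=1}\nu_x=\frac1n\ \text{ for all }t\in[T]\Bigr\}.
\]
By Carath\'eodory's theorem, $c/K$ is a convex combination of at most $N$ vertices $\nu^{(1)},\nu^{(2)},\dots$.

The nonzero entries of $\nu^{(j)}$ solve a nonsingular square system of order at most $T+1$, with coefficients in $\{0,1\}$ and right-hand sides in $\{1,1/n\}$. Let $d_j$ be the absolute value of its determinant. Hadamard's inequality gives $1\leq d_j\leq\Delta$. By Cramer's rule, $c^{(j)}\triangleq nd_j\nu^{(j)}$ is integral, so it is an $(nd_j,d_j)$-profile.

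We thus have $c=\sum_{j\geq1}a_jc^{(j)}$ with real $a_j\geq0$. Write
\[
c=c^{(0)}+\sum_{j\geq1}\lfloor a_j\rfloor c^{(j)} .
\]
The vector $c^{(0)}$ is integral, and it equals $\sum_{j\geq1}(a_j-\lfloor a_j\rfloor)c^{(j)}$. Hence it is either zero or an $(nd_0,d_0)$-profile with $1\leq d_0\leq N\Delta$.

Partition $[K]$ into pieces according to this decomposition. The pieces have at most $N+1$ distinct profiles, each of size at most $K\leq p$. For each of these profiles, take the mask of Lemma~\ref{lem:unif}. Use the \emph{same} random labeling on all pieces with that profile, and repeat each codeword across these pieces. Repetition does not change the dimension. The direct sum over the distinct profiles is a mask for $c$, of rank
\[
(N+1)\cdot28\,T^2N^2\bigl(\sqrt{nN\Delta}+n\bigr)\log^3(2N\Delta)\leq2^{O(T)}\bigl(n+\sqrt n\,T^{T/4}\bigr).
\]
Every coordinate lies in the $t$th support with probability $1/n$, so the mask is balanced.
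\end{proof}

Lemmas~\ref{lem:prot} and~\ref{lem:bal} give the upper bound in Theorem~\ref{thm:ind} for $D>T^{T/2}$. This completes the proofs of both theorems.

\section{Examples}

We give three examples, all with $L=1$ and $K=2D$. In this setting a single demand costs two symbols. The examples illustrate the failure of separate queries, the converse, and the stars of the achievability scheme, respectively.

\begin{example}\label{ex:leak}
Let $K=6$ and $T=3$, and let the six patterns be $000,000,011,101,110,111$. Suppose that the user runs the protocol of~\cite{EHS} separately for each demand. The $t$th query shows the server the partition of $[6]$ into $W_t$ and its complement, without showing which part is which. Exactly one pair of messages is separated by none of the three partitions. This pair must have the pattern $000$, so it lies outside every support. The server therefore learns $W_1$, $W_2$ and $W_3$.
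\end{example}

\begin{example}
An exponential lower bound can be seen without~\eqref{eq:AV}. Let $K=2^k$, and partition $[K]$ into $Y_0,\dots,Y_k$ with $|Y_0|=1$ and $|Y_j|=2^{j-1}$ for $j\in[k]$. For each $j\in[k]$, choose a set $F_j$ of size $D-2^{j-1}$ outside $Y_0\cup\dots\cup Y_j$, and take the two supports
\[
Y_j\cup F_j\qquad\text{and}\qquad Y_0\cup\dots\cup Y_{j-1}\cup F_j .
\]
Let $S_1$ and $S_2$ be two further supports that meet exactly in $Y_0$, so that $T=2k+2$. With $\rho$ as in the proof of Lemma~\ref{lem:rigid}, individual privacy forces $\rho(Y_j)=\rho(Y_0)+\dots+\rho(Y_{j-1})$ for all $j\in[k]$. Hence $\rho(Y_0)=1/K$, and by Lemma~\ref{lem:nec} the cost is at least $\sqrt K$. For $k=20$, these $42$ demands need at least $1024$ symbols, whereas $42$ demands with independent supports need at most $84$.
\end{example}

\begin{example}
Let $K=2h^2$, $T=2$ and $p\geq p_0$, and suppose that the two supports share exactly one message. The profile is $c_{11}=c_{00}=1$ and $c_{10}=c_{01}=h^2-1$.

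Arrange the coordinates in two $h\times h$ grids, and choose a uniformly random center in each grid. Label the rest of the center's row by $10$, and the rest of its column by $01$. In one of the two grids, chosen uniformly, label the center by $11$ and the background by $10$. In the other grid, label the center by $00$ and the background by $01$. For $h=4$, one outcome is
\[
\begin{bmatrix}
10&10&01&10\\
10&10&\boxed{11}&10\\
10&10&01&10\\
10&10&01&10
\end{bmatrix}
\qquad
\begin{bmatrix}
01&01&01&01\\
01&01&01&01\\
\boxed{00}&10&10&10\\
01&01&01&01
\end{bmatrix}.
\]
This labeling has the required profile, and by symmetry the label of every coordinate has the same law.

Let $\phi$ be an injective map from the coordinates to $\F_p$. Let $\mathcal U$ be spanned by the indicators of the $4h$ rows and columns, and by their products with $\phi$. As in Lemma~\ref{lem:star}, this code realizes both supports: the shared message enters the first support with its row, and the second support with its column. We obtain a uniform mask of rank $8h$, and hence pattern privacy at cost at most $16h+2$. By Lemma~\ref{lem:nec}, no pattern private protocol for this profile costs less than $\sqrt2\,h$.
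\end{example}

\end{document}
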